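# A Square-Root Barrier for the Hidden States of Universal Boltzmann Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Deep Boltzmann Tree approximates every Markov random field with $r$-valued variables on a graph $G$ of tree-width $w\ge1$, using $r^{w+1}$ states per hidden unit. We study how far this number can be reduced by trees of any shape and depth whose visible units are leaves. For every such $G$ and every $r\ge2$, a single tree that approximates all fields on $G$ needs a hidden unit with at least $r^{\lceil w/2\rceil}$ states. The proof rests on a new inequality between tree-width and matchings. For every $w\ge2$, each integer exponent from $\lceil(w+1)/2\rceil$ to $w+1$ is exactly optimal for some graph. For fixed $G$ and growing $r$, we determine the optimal number of states up to a constant depending on $G$: its exponent is the lexicographic tree product number. Finally, we construct graphs on which, for every fixed $r$, a sparse Boltzmann tree represents all positive fields with exponentially fewer table entries than any junction tree.

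**Keywords:** Deep Boltzmann Tree · Latent Tree Model · Tree-Width · Lower Bound

## 1 Introduction

Tree-structured models admit exact inference, and latent variables allow them to describe data whose dependencies contain loops. The cost of removing the loops appears in the hidden state spaces. Their size controls both the accuracy of the model and the running time of inference [12].

Piatkowski [7] gave a general construction, the Deep Boltzmann Tree (DBT), which turns the cliques and separators of a junction tree into hidden units. If the variables take $r$ values and the graph has tree-width $w$, then $r^{w+1}$ hidden states suffice for all potentials. However, a hidden unit need not store a clique, or any set of visible variables. It is thus natural to ask whether other trees can do with far fewer states.

Known techniques answer this only in part. The rank of a distribution across a tree edge is at most the number of hidden states. Combined with the sharp relation between tree-width and maximum matching width [6, 11], this gives the lower bound $r^{(w+1)/3}$. Bounds for structured Boolean circuits are exponential in $w$, with a constant in the exponent that depends on the degree [1]. For a fixed graph and relations of growing size $N$, decomposable circuits require size $N^{\Omega(w)}$ [2], recently sharpened to $N^{(w+1)/2}/\log^{w+1}N$ [13]. For dense relations, where $N$ is of order $r^2$, the latter matches the junction tree up to logarithmic factors. It gives no information about a fixed alphabet, such as binary data, and it does not distinguish between graphs of equal tree-width.

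Our results, for graphs with at least one edge, are the following:

- For every graph and every $r\ge2$, a tree that is chosen before the potentials, as the DBT is, needs at least $r^{\lceil w/2\rceil}$ states. With $q$ states, its worst-case Kullback-Leibler error is at least $\lceil w/2\rceil\log r-\log q$.
- For every fixed graph $G$, the optimal number of states is $\Theta(r^{\operatorname{ltp}(G)})$, where $\operatorname{ltp}$ is the lexicographic tree product number. This lower bound also holds for trees chosen after the potentials, and at an error that depends only on $G$.
- For $w\ge2$ and every integer $k$ with $(w+1)/2\le k\le w+1$, we give a graph of tree-width $w$ whose optimum is exactly $r^k$ for all $r\ge2$. On some graphs, therefore, the DBT bound cannot be reduced by a single state.
- For every fixed $r\ge2$, sparse Boltzmann trees can be exponentially smaller than every junction tree, for all positive potentials on suitable graphs. With binary variables, they have $O(M^{0.862})$ table entries in total, where $M$ is the size of the largest clique table of an optimal junction tree.

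## 2 Notation and Background

We write $[r]=\{1,\dots,r\}$ and assume $r\ge2$. Logarithms are natural, and $\mathrm{KL}[\mathbb P\|\mathbb Q]=\sum_x\mathbb P(x)\log(\mathbb P(x)/\mathbb Q(x))$. For a graph $H$, let $\nu(H)$ be the size of a maximum matching and $\tau(H)$ the size of a minimum vertex cover.

### 2.1 Graphical Models

Throughout, $G=(V,E)$ has $n$ vertices and at least one edge. Each vertex carries a variable with values in $[r]$, except in Corollary 1. A *field on $G$* is a probability mass function (pmf)

$$\mathbb P(x)\propto\prod_C\psi_C(x_C),$$

with one positive potential for each maximal clique $C$. It is *pairwise* if it factorizes over the edges. A *ferromagnetic Potts field* has the form $\mathbb P(x)\propto\exp(\sum_{uv\in E}\omega_{uv}\mathbf 1[x_u=x_v])$ with all $\omega_{uv}\ge0$.

Consider a tree $S$ with bags $B_t\subseteq V$ such that $S_v=\{t:v\in B_t\}$ is nonempty and connected for every $v\in V$. This is a *tree decomposition* if $S_u\cap S_v\neq\emptyset$ for all $uv\in E$. The least possible size of the largest bag is $\operatorname{tw}(G)+1$.

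We call it a *touching decomposition* if $S_u\cup S_v$ is connected for all $uv\in E$. The least possible size of the largest bag is then denoted by $\operatorname{ltp}(G)$. Equivalently, $\operatorname{ltp}(G)$ is the least $k$ such that $G$ is a minor of the lexicographic product of a tree with $K_k$. This is the *lexicographic tree product number*, and it satisfies $(\operatorname{tw}(G)+1)/2\le\operatorname{ltp}(G)\le\operatorname{tw}(G)+1$ [5].

We use the following classical facts.

- **Brambles [10].** A bramble is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Every graph $G$ has a bramble such that each set of at most $\operatorname{tw}(G)$ vertices is disjoint from some member.
- **Kőnig's theorem [3].** If $H$ is bipartite, then $\tau(H)=\nu(H)$.
- **Gallai–Edmonds theorem [3, Sec. 2.2].** Every graph $H$ has a vertex set $R$ such that each component $C_i$ of $H-R$ has a perfect matching after deletion of any one of its vertices, and
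$$\nu(H)=|R|+\sum_i\frac{|C_i|-1}{2}.\tag{1}$$
- **Subtrees.** Pairwise intersecting subtrees of a tree have a common node (the Helly property). In particular, the three paths between three nodes have a common node, their *median*.

### 2.2 Boltzmann Trees

A *Boltzmann tree* on $V$ is a finite tree $T$ in which the elements of $V$ are leaves, called visible units. All other nodes are hidden units with finite state spaces, and there is at least one of them. Given a nonnegative table $\psi_{st}$ for every edge, the joint pmf is proportional to $\prod_{st}\psi_{st}$. Let $\mathcal M_T$ be the set of resulting visible marginals.

Zero entries are allowed for convenience. As in [7], replacing them by $e^{-\omega}$ and letting $\omega\to\infty$ recovers the same pmf from finite weights.

**Definition 1 (Universality for a Graph).** *A Boltzmann tree $T$ is universal for $G$ if $\inf_{\mathbb Q\in\mathcal M_T}\mathrm{KL}[\mathbb P\|\mathbb Q]=0$ for every field $\mathbb P$ on $G$. We write $q_r(G)$ for the least $q$ such that some universal tree has at most $q$ states per hidden unit.*

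Applied to an optimal junction tree, the DBT construction gives the following bound.

**Theorem 1 (DBTs are Universal [7]).** $q_r(G)\le r^{\operatorname{tw}(G)+1}$.

Deleting a hidden unit $t$ splits $T$ into components. Their sets of visible units are the *branches* at $t$. The *crossing graph* $G_t$ has vertex set $V$ and contains those edges of $G$ whose ends lie in different branches. Given the state of $t$, the branches are independent. Hence, if $t$ has at most $q$ states, every $\mathbb Q\in\mathcal M_T$ has the form

$$\mathbb Q=\sum_{h=1}^q\pi_h\mathbb Q_h,\qquad \mathbb Q_h(x)=\prod_{A\text{ branch at }t}\mathbb Q_{h,A}(x_A),\tag{2}$$

where $\pi$ and all $\mathbb Q_{h,A}$ are pmfs. Our lower bounds use no other property of the model.

## 3 The Hidden State Space of Boltzmann Trees

Matchings across the *edges* of $T$ cannot improve on the exponent $(w+1)/3$, since the maximum matching width of $K_n$ is $\lceil n/3\rceil$ [6]. We therefore consider all branches at a *node* together. The crossing graph is then no longer bipartite, and its vertex covers can be twice as large as its matchings. The Gallai–Edmonds theorem allows us to avoid this loss.

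**Lemma 1 (Tree-Width and Crossing Matchings).** *For every Boltzmann tree $T$ on $V$,*

$$\operatorname{tw}(G)\le2\max_{t\text{ hidden}}\nu(G_t).$$

*Proof.* Let $k$ be the maximum. We have $k\ge1$, because an edge $uv$ of $G$ crosses at the hidden neighbor of $u$. Suppose that $\operatorname{tw}(G)\ge2k+1$. Fix a bramble such that every set of at most $2k+1$ vertices misses some member.

Say that $X$ *guards* $A\subseteq V$ if $X$ meets every edge of $G$ between $A$ and $V\setminus A$. Suppose that $X$ guards $A$ and $|X|\le2k+1$. Then some members of the bramble miss $X$. Each of them is connected, so it lies within $A$ or within $V\setminus A$. Any two of them intersect or are adjacent, so all lie on the same side. We say that $X$ *points to* that side. By considering a member that misses $X\cup Y$, we obtain:

(∗) If $X$ and $Y$ guard $A$ and $|X\cup Y|\le2k+1$, then they point to the same side.

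*Orienting the tree.* Each edge of $T$ splits $V$ into two sides. The edges of $G$ between these sides form a bipartite subgraph of $G_t$, where $t$ is a hidden end of the tree edge. By Kőnig's theorem, the sides have a guard of size at most $k$. By (∗), all such guards point to the same side. Orient the tree edge towards that side.

The edge at a visible leaf $v$ has the guard $\{v\}$, so it is oriented away from $v$. Every orientation of a finite tree has a sink, and our sink $t$ must therefore be hidden. It has the following property:

(∗∗) If $A$ is a branch at $t$, then no guard of $A$ of size at most $k$ points to $A$.

*Finding a branch.* Take $R$ and $C_1,\dots,C_m$ from the Gallai–Edmonds theorem for $G_t$. Choose one vertex $c_i\in C_i$ for each $i$, and put $X=V\setminus\{c_1,\dots,c_m\}$. By (1),

$$|X|=|R|+\sum_i(|C_i|-1)\le2k.$$

The vertices $c_i$ are pairwise nonadjacent in $G_t$, so $X$ guards every branch. A member of the bramble that misses $X$ thus lies in a single branch $A$, and $X$ points to $A$.

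*Exchanging vertices.* Suppose that $|C_i|>1$ and $c_i\in A$. Let $c_i'\in C_i$ be a neighbor of $c_i$ in $G_t$. Then $c_i'\notin A$. Replacing $c_i$ by $c_i'$ gives a set $X'$ that again guards every branch, and $|X\cup X'|=|X|+1\le2k+1$. By (∗), $X'$ points to $A$ as well. Repeating this step, we may assume that $X$ points to $A$ and that $c_i\notin A$ whenever $|C_i|>1$.

*Shrinking the guard.* Define

$$Y=R\cup\bigcup_{i:\,|C_i|>1}(C_i\cap A)\ \subseteq\ X.$$

An edge between $A$ and $V\setminus A$ belongs to $G_t$. It either meets $R$ or lies in a component with more than one vertex. In both cases it meets $Y$, so $Y$ guards $A$. By (∗), $Y$ points to $A$.

If $|C_i|>1$, then $C_i\setminus\{c_i\}$ contains $C_i\cap A$ and has a perfect matching in $G_t$. Each matching edge has at most one end in $A$, so $|C_i\cap A|\le(|C_i|-1)/2$. Now (1) gives $|Y|\le\nu(G_t)\le k$, which contradicts (∗∗). □

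Equality holds for $K_{2k+1}$. Next, we turn a crossing matching into an approximation error. Inequality (3) below is a special case of Finner's inequality [4].

**Lemma 2 (Crossing Matchings Require States).** *Suppose that $\nu(G_t)\ge k$. For all $q\ge1$ and $\epsilon>0$, there is a ferromagnetic Potts field $\mathbb P$ on $G$ such that every $\mathbb Q$ of the form (2) satisfies*

$$\mathrm{KL}[\mathbb P\|\mathbb Q]\ge k\log r-\log q-\epsilon.$$

*Proof.* Let $u_1v_1,\dots,u_kv_k$ be a matching in $G_t$. Give these edges the coupling $\omega$, and all others the coupling $0$. Marginalization does not increase the divergence and preserves the form (2). We may therefore discard all unmatched variables.

Let $D$ be the set of the $r^k$ states with $x_{u_i}=x_{v_i}$ for all $i$. We claim that, for each $h$,

$$\sum_{x\in D}\sqrt{\mathbb Q_h(x)}=\sum_{x\in D}\prod_A\sqrt{\mathbb Q_{h,A}(x_A)}\le1.\tag{3}$$

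Parametrize $D$ by the common values $a_i=x_{u_i}=x_{v_i}$. Each $a_i$ occurs in exactly two factors, once in each. Sum over $a_k$ and apply the Cauchy–Schwarz inequality to these two factors. The result is an expression of the same form, in which the two pmfs are replaced by their marginals without $a_k$. After $k$ such steps, all factors equal $1$. This proves (3).

It follows that $\sum_{x\in D}\sqrt{\mathbb Q(x)}\le\sum_h\sqrt{\pi_h}\le\sqrt q$. Moreover, $\mathbb P(x)\le r^{-k}$ on $D$, and $\mathbb P(D^c)\le kre^{-\omega}$. Applying Cauchy–Schwarz on $D^c$, we get

$$\sum_x\sqrt{\mathbb P(x)\mathbb Q(x)}\le\sqrt{q\,r^{-k}}+\sqrt{kre^{-\omega}}.\tag{4}$$

Jensen's inequality gives $\mathrm{KL}[\mathbb P\|\mathbb Q]\ge-2\log\sum_x\sqrt{\mathbb P(x)\mathbb Q(x)}$. It remains to choose $\omega$ large enough. □

The left side of (4) is continuous in $\mathbb P$, uniformly in $\mathbb Q$. We may thus give all other edges small positive couplings, so that the hard field uses every edge of $G$.

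**Theorem 2 (Square-Root Barrier).** *Let $G$ have tree-width $w\ge1$, let $r\ge2$, and let $T$ be a Boltzmann tree on $V$ with at most $q$ states per hidden unit. Then*

$$\sup_{\mathbb P}\ \inf_{\mathbb Q\in\mathcal M_T}\mathrm{KL}[\mathbb P\|\mathbb Q]\ge\lceil w/2\rceil\log r-\log q,$$

*where $\mathbb P$ ranges over the ferromagnetic Potts fields on $G$. In particular, $q_r(G)\ge r^{\lceil w/2\rceil}$.*

*Proof.* By Lemma 1, some hidden unit $t$ has $\nu(G_t)\ge\lceil w/2\rceil$. Apply Lemma 2 and let $\epsilon\to0$. □

The bound does not depend on the degrees of $G$, or on the depth and number of hidden units. It applies to a family with only $|E|$ parameters, which for $r=2$ is the ferromagnetic Ising model. It can also be expressed through clique tables when the alphabets differ.

**Corollary 1 (Unequal Alphabets).** *Suppose that each variable $v$ has $2^{b_v}$ states, with integer $b_v\ge1$. Let $M$ be the minimum, over all chordal completions of $G$, of the size of the largest clique table. Then every Boltzmann tree that is universal for $G$ has a unit, visible or hidden, with at least $\sqrt{M/2}$ states.*

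*Proof.* Form $G'$ by replacing each $v$ with a clique of $b_v$ bits, and each edge with a complete bipartite graph. Given a tree decomposition of $G'$, put $v$ into every bag that contains all its bits. Cliques lie in bags, and intersections of subtrees are connected, so this is a tree decomposition of $G$. Hence $M\le2^{\operatorname{tw}(G')+1}$.

Attach the bits of $v$ as new leaves to the unit $v$. Lemma 1, applied to $G'$, gives a node $t$ with a crossing matching of size $k$, where $2^k\ge\sqrt{M/2}$. If $t$ is a former visible unit $v$, then every crossing edge contains a bit of $v$, so $b_v\ge k$. Otherwise, the Potts fields on this matching are fields on $G$, and Lemma 2 with $r=2$ shows that $t$ has at least $2^k$ states. □

### 3.1 The Exact Exponent for Large Alphabets

Theorems 1 and 2 leave a range of exponents. We now locate each graph in this range as $r$ grows. The first step is to make the vertex covers of all crossing graphs consistent with each other. Jeong, Sæther and Telle [6] prove an analogous statement for bipartite cuts.

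**Lemma 3 (Consistent Covers).** *Every Boltzmann tree on $V$ has a hidden unit $t$ with $\tau(G_t)\ge\operatorname{ltp}(G)$.*

*Proof.* For each hidden $t$, choose a minimum vertex cover $B_t$ of $G_t$. Among all such choices, minimize $\sum_t\sum_{v\in B_t}\operatorname{dist}_T(t,v)$.

Let $s,t$ be adjacent hidden units. Let $A$ and $\bar A$ be the visible units on the sides of $s$ and $t$, respectively. Put

$$B_s'=(A\cap(B_s\cup B_t))\cup(\bar A\cap B_s\cap B_t),$$
$$B_t'=(\bar A\cap(B_s\cup B_t))\cup(A\cap B_s\cap B_t).$$

The graph $G_s$ has no edge inside $\bar A$, and its edges inside $A$ are covered by $A\cap B_s$. An edge between $A$ and $\bar A$ belongs to both $G_s$ and $G_t$. If its end in $A$ is outside $B_s\cup B_t$, then its other end is in $B_s\cap B_t$. Thus $B_s'$ covers $G_s$, and by symmetry $B_t'$ covers $G_t$.

Since $|B_s'|+|B_t'|=|B_s|+|B_t|$, both new covers are minimum. Any vertex that has moved between the two covers is now one step closer to its own leaf. By our choice, no vertex has moved. In particular, $A\cap B_t\subseteq B_s$.

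Give each visible leaf $v$ the bag $\{v\}$. If $v$ lies in a bag, it also lies in the next bag towards its leaf, so the bags containing $v$ form a subtree. For $uv\in E$, every bag on the path from $u$ to $v$ contains $u$ or $v$, because $uv$ crosses at every inner node of that path. We have obtained a touching decomposition whose largest bag has size $\max_t\tau(G_t)$. □

**Theorem 3 (Exact Exponent).** *For every graph $G$ with at least one edge, there is $c_G>0$ such that, for all $r\ge2$,*

$$c_G\,r^{\operatorname{ltp}(G)}\le q_r(G)\le r^{\operatorname{ltp}(G)}.$$

*Moreover, for each $r$ there is a single pairwise field $\mathbb P$ on $G$ such that $\mathrm{KL}[\mathbb P\|\mathbb Q]\ge1/(200|E|^2)$ for every Boltzmann tree $T$ with at most $c_G\,r^{\operatorname{ltp}(G)}$ states per hidden unit and every $\mathbb Q\in\mathcal M_T$.*

The hard field is built from random relations, as in Berkholz and Vinall-Smeeth [2]. We analyze it by sorting the values of each variable by conditional probability. This tolerates approximation error and loses no logarithmic factor.

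*Proof.* Write $\lambda=\operatorname{ltp}(G)$.

*Upper bound.* Take a touching decomposition $(S,(B_t))$ with bags of size at most $\lambda$. Subdivide every edge of $S$, and enlarge each $S_v$ by the midpoints of all edges incident to it. For a clique $C$ of $G$, the enlarged subtrees intersect pairwise, so they have a common node. Hence $C$ lies in one bag or in the union of two adjacent bags.

Let each node $t$ be a hidden unit with state space $[r]^{B_t}$. Attach each visible unit $v$ to one node of $S_v$. On every edge, start with the indicator that both ends agree on their common variables. Then multiply each clique potential into one edge table whose two ends together contain its variables. For each visible state $x$, exactly one hidden state has nonzero weight, and this weight is $\prod_C\psi_C(x_C)$.

*The hard field.* For each edge of $G$, declare each pair in $[r]^2$ *forbidden* with probability $1/2$, all independently. Let $\Omega\subseteq[r]^V$ be the set of states that use no forbidden pair. The random variable $|\Omega|/r^n$ lies in $[0,1]$ and has mean $2^{-|E|}$. With probability at least $2^{-|E|-1}$, therefore,

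$$|\Omega|\ge2^{-|E|-1}r^n.\tag{5}$$

For a constant $K>16$, call $(i,j)\in[r]^2$ *thin* if

$$\min(i,j)<K\log\frac{er}{\max(i,j)}.$$

Decreasing either coordinate preserves thinness. We want the following property:

(F) For every edge of $G$ and all nonempty $I,I'\subseteq[r]$ such that $(|I|,|I'|)$ is not thin, at least a quarter of $I\times I'$ is forbidden.

Fix an edge and sizes $i\le j$ with $(i,j)$ not thin. There are at most $2(er/j)^{2j}$ rectangles with these side lengths. By Hoeffding's inequality, each violates (F) with probability at most $e^{-ij/8}\le(er/j)^{-Kj/8}$. Thus (F) fails with probability at most

$$2|E|\sum_{j\ge1}j\,e^{-(K/8-2)j}.$$

Choose $K$, depending only on $G$, so that this is less than $2^{-|E|-1}$. Fix an outcome that satisfies both (5) and (F), and let $\mathbb P_0$ be uniform on $\Omega$.

*Counting rank vectors.* Let $T$ have at most $q$ states per hidden unit. By Lemma 3, choose $t$ with $\tau(G_t)\ge\lambda$. Call $J\in[r]^V$ *admissible* if $(J_u,J_v)$ is thin for every edge $uv$ of $G_t$. We claim that there are at most $C_Gr^{n-\lambda}$ admissible vectors, where $C_G$ depends only on $G$.

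For an admissible $J$, the set $X=\{v:J_v<K\log(er)\}$ is a vertex cover of $G_t$. It suffices to count the vectors for each of the at most $2^n$ choices of $X$. If $|X|\ge\lambda+1$, their number is at most

$$(K\log(er))^n\,r^{n-\lambda-1}=O_G(r^{n-\lambda}).$$

If $|X|=\lambda$, then $X$ is a minimum cover. Each $u\in X$ thus has a neighbor $v\notin X$ in $G_t$, and thinness gives $J_u<K\log(er/J_v)$. Once the coordinates outside $X$ are fixed, at most $\prod_{v\notin X}(K\log(er/J_v))^n$ choices remain. Since

$$\sum_{j=1}^r\log^n(er/j)\le r\int_0^1\log^n(e/y)\,dy=O_n(r),$$

the total is again $O_G(r^{n-\lambda})$. This proves the claim.

*The approximation error.* Let $\mathbb Q\in\mathcal M_T$ have total variation distance $d$ from $\mathbb P_0$, and write it in the form (2) at $t$. For every $h$ and $v$, order the values of $x_v$ by decreasing probability under $\mathbb Q_h$, breaking ties arbitrarily. The positions in these orders define a bijection $x\mapsto J^h(x)$ of $[r]^V$. Let $W$ be the set of states $x$ for which some $J^h(x)$ is admissible. Then $|W|\le qC_Gr^{n-\lambda}$.

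Put $c_G=2^{-|E|-2}/C_G$, and assume $q\le c_Gr^\lambda$. By (5), we have $\mathbb P_0(W)\le1/2$.

Now fix $h$ and an edge $uv$ of $G_t$. The variables $x_u$ and $x_v$ are independent under $\mathbb Q_h$. A nonincreasing pmf is a mixture of uniform distributions on initial segments. We can therefore sample $(x_u,x_v)$ by first drawing two lengths $(i,j)$, and then drawing uniformly from the product of the two initial segments of these lengths.

If $(J^h_u,J^h_v)$ is not thin, then neither is $(i,j)$. Given lengths that are not thin, the sampled pair is forbidden with probability at least $1/4$, by (F). Hence

$$\mathbb Q_h\big((J^h_u,J^h_v)\text{ is not thin}\big)\le4\,\mathbb Q_h\big((x_u,x_v)\text{ is forbidden}\big).$$

The forbidden event has probability $0$ under $\mathbb P_0$, and thus at most $d$ under $\mathbb Q$. Averaging over $h$ and summing over the edges gives $\mathbb Q(W)\ge1-4|E|d$. Consequently,

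$$d\ge\mathbb Q(W)-\mathbb P_0(W)\ge\tfrac12-4|E|d,$$

and so $d\ge1/(10|E|)$.

Finally, give the allowed pairs weight $1$ and the forbidden pairs a sufficiently small positive weight. This defines a pairwise field $\mathbb P$, independent of $T$, within total variation distance $1/(20|E|)$ of $\mathbb P_0$. Its distance from $\mathbb Q$ is at least $1/(20|E|)$, and Pinsker's inequality gives $\mathrm{KL}[\mathbb P\|\mathbb Q]\ge1/(200|E|^2)$. □

## 4 Examples

We first show that the range left by Theorems 1 and 2 reflects real differences between graphs.

**Theorem 4 (All Exponents Occur).** *Let $w\ge2$ and $k$ be integers with $(w+1)/2\le k\le w+1$. There is a chordal graph $G$ of tree-width $w$ such that $q_r(G)=r^k$ for every $r\ge2$.*

*Proof.* For any set $U$ of at least two visible units, a Boltzmann tree has a hidden unit at which no branch contains more than half of $U$. Call it a *center* of $U$. To find one, orient each tree edge towards the side with more elements of $U$, break ties so that no edge points to a visible leaf, and take a sink.

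Suppose first that $k\le w$. Take a clique $C$ of size $k$ and an independent set $U$ of size $2k$, and join them completely. Let $G$ be the disjoint union of this graph and $K_{w+1}$. It is chordal and has tree-width $w$.

The first component has a touching decomposition with central bag $C$ and one adjacent singleton bag for each element of $U$. The second can be split into two adjacent bags of size at most $k$. Joining the two decompositions shows $\operatorname{ltp}(G)\le k$, so $q_r(G)\le r^k$ by Theorem 3.

At a center of $U$ in any Boltzmann tree, each vertex of $C$ has at least $k$ neighbors in $U$ outside its own branch. Choosing distinct partners greedily gives a crossing matching of size $k$. Lemma 2 now gives $q_r(G)\ge r^k$.

Suppose next that $k=w+1\ge3$. Take a clique $C=\{1,\dots,k\}$ and three disjoint sets $U_1,U_2,U_3$ of $2k$ new vertices each. Join every vertex of $U_i$ to $C\setminus\{i\}$, and add no other edges. The graph is chordal and its largest clique has size $k$. Thus its tree-width is $w$, and $q_r(G)\le r^k$.

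In any Boltzmann tree, let $t_i$ be a center of $U_i$, and let $t$ be the median of $t_1,t_2,t_3$, which is hidden. A component of $T-t$ contains $t_i$ for at most one index $i$. If it does not contain $t_i$, then it lies within a component of $T-t_i$, and so contains at most $k$ elements of $U_i$.

Every $v\in C$ is completely joined to at least two of the sets $U_i$. It therefore has at least $k$ neighbors in $U_1\cup U_2\cup U_3$ outside its own branch at $t$. Again there is a crossing matching of size $k$, and Lemma 2 applies. □

Thus Theorem 1 is attained for every $w\ge2$. Theorem 2 is attained for odd $w\ge3$, and up to a factor of $r$ for even $w$.

Fewer states need not mean cheaper inference. Splitting a clique between two adjacent units leaves the full clique table on the edge between them. To measure the total cost, call a Boltzmann tree *sparse* if a set of table entries is fixed to zero as part of its architecture. Its *size* is the number of remaining entries. Given the tables, message passing computes the partition function with a number of arithmetic operations linear in this size.

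Sum-product networks are known to improve on junction trees when the potentials exhibit determinism or context-specific independence [8]. The next example requires neither, and works for all positive potentials.

**Theorem 5 (Smaller than Every Junction Tree).** *For every $m\ge1$, there is a graph $G^{(m)}$ on $23m$ vertices with*

$$\operatorname{tw}(G^{(m)})+1\ge\operatorname{ltp}(G^{(m)})\ge3m$$

*and the following property. For $r\ge2$, put $\rho=r^3-r^2+r$. There is one sparse Boltzmann tree, with at most $\rho^m$ states per hidden unit and size at most $26mr^2\rho^m$, that represents every field on $G^{(m)}$ exactly.*

*Proof.* Take $m$ disjoint five-cycles $a_i\,b_i\,a_i'\,b_i'\,c_i$. Turn each of the classes

$$D_1=\{a_i,a_i':i\in[m]\},\qquad D_2=\{b_i,b_i':i\in[m]\},\qquad D_3=\{c_i:i\in[m]\}$$

into a clique. For each $\ell\in[3]$, add $6m$ *extra* vertices whose neighborhood is exactly $D_\ell$.

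*Width.* Suppose that a touching decomposition has all bags of size less than $3m$. If no bag contains $D_\ell$, then the Helly property gives $u,v\in D_\ell$ with disjoint subtrees $S_u,S_v$. These are joined by a tree edge $st$. A subtree that avoids both $s$ and $t$ cannot touch both $S_u$ and $S_v$. Hence $B_s\cup B_t$ contains all $6m$ extra vertices of $D_\ell$, which is impossible.

Thus each $D_\ell$ lies in a bag $B_{t_\ell}$. Let $t$ be the median of $t_1,t_2,t_3$. Every edge $uv$ of a five-cycle joins two different classes. The connected set $S_u\cup S_v$ contains the two corresponding nodes $t_\ell$, and hence contains $t$. So $B_t$ is a vertex cover of all $m$ five-cycles. This gives $|B_t|\ge3m$, a contradiction.

*One cycle.* A clique that meets two classes lies within the vertex set of one cycle. Dropping the index $i$, and naming variables after their vertices, the potentials on this set have the product

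$$F=f(a,b,a')\,g(b,a',b')\,\chi(b',c)\,\psi(c,a).$$

Consider the polyhedron of all $(\xi,\eta)\in\mathbb R^r\times\mathbb R^r$ with $\xi_1=0$ and $\xi_y+\eta_z\le\log\psi(y,z)$ for all $y,z$. It is nonempty and contains no line, so it has a vertex. At a vertex, at least $2r-1$ of the inequalities are tight. Therefore

$$\psi(c,a)=e^{\xi_c}e^{\eta_a}+\sum_{(y,z)\in N}\gamma_{yz}\,\mathbf 1[c=y]\,\mathbf 1[a=z],\tag{6}$$

with $\gamma_{yz}>0$ and $|N|\le r^2-(2r-1)=(r-1)^2$.

Substitute (6) into $F$. Split the first term according to the $r^2$ values of $(b,b')$. In each other term, $a$ and $c$ are already fixed, and we split it according to the $r$ values of $a'$. Every resulting summand is a product of nonnegative functions of $(a,a')$, of $(b,b')$, and of $c$. There are at most $r^2+r(r-1)^2=\rho$ summands. Padding with zeros, we obtain for cycle $i$

$$F_i=\sum_{h_i=1}^{\rho}\ \prod_{\ell=1}^3\phi_{i,\ell}(h_i,z_{i,\ell}),\qquad\phi_{i,\ell}\ge0,\tag{7}$$

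where $z_{i,\ell}$ is the joint value of the vertices of cycle $i$ in $D_\ell$.

*The tree.* The root has state $(h_1,\dots,h_m)\in[\rho]^m$. Attach three paths of $m$ hidden units to it. The $j$-th unit on path $\ell$ has state

$$(z_{1,\ell},\dots,z_{j,\ell},h_{j+1},\dots,h_m).$$

The edge from its predecessor enforces agreement on the shared coordinates and carries the weight $\phi_{j,\ell}(h_j,z_{j,\ell})$. The last unit stores $x_{D_\ell}$. Attach the vertices of $D_\ell$ to it by equality indicators. Attach each extra vertex $u$ of $D_\ell$ to it by the potential $\psi_{D_\ell\cup\{u\}}$.

For a fixed visible state, the root state determines all other hidden states in any configuration of nonzero weight. By (7), summing over the root gives $\prod_iF_i$ times the potentials of the extra vertices. These are all the potentials of the field.

Since $r^2\le\rho$, each hidden unit has at most $\rho^m$ states. The tree has $3m+23m$ edges. On each edge, at most $r^2\rho^m$ entries satisfy the agreement conditions, and these conditions do not depend on the potentials. □

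Every junction tree of $G^{(m)}$ has a clique table with at least $r^{3m}$ entries, whereas $\rho<r^3$. For binary variables, the comparison is between $8^m$ and $104\,m\,6^m$, and $\log_86<0.862$. A related saving for three binary variables appears in Seigal and Montúfar's description of mixtures of three product distributions [9].

The example also shows that $c_G$ in Theorem 3 cannot be an absolute constant, since it is at most $(3/4)^m$ for $G^{(m)}$. It is consistent with the circuit bound of [13], which concerns a fixed graph and allows logarithmic losses.

## 5 Conclusion

The DBT uses $r^{w+1}$ hidden states to approximate all fields on a graph of tree-width $w\ge1$. We showed that no universal Boltzmann tree can use fewer than $r^{\lceil w/2\rceil}$. For $w\ge2$, some graphs permit a square-root saving, up to rounding of the exponent, and others permit none. For a fixed graph and large alphabets, the lexicographic tree product number gives the exact exponent. These bounds concern trees with nonnegative tables, and do not apply to Boltzmann machines with loops.

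Two questions remain open for binary variables. The hard field in Theorem 2 depends on the tree, and we do not know whether one field can force the same bound for all trees. Furthermore, Theorems 2 and 5 show that the size of universal sparse trees is always at least $2^{w/2}$, and is $O(2^{0.862w})$ on some graphs of unbounded tree-width. The best possible exponent is unknown.

## References

1. Amarilli, A., Capelli, F., Monet, M., Senellart, P.: Connecting knowledge compilation classes and width parameters. Theory of Computing Systems **64**, 861–914 (2020)
2. Berkholz, C., Vinall-Smeeth, H.: Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv:2503.20438 (2025)
3. Diestel, R.: Graph Theory, 5th edn. Springer (2017)
4. Finner, H.: A generalization of Hölder's inequality and some probability inequalities. Annals of Probability **20**(4), 1893–1901 (1992)
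5. Harvey, D.J., Wood, D.R.: Parameters tied to treewidth. Journal of Graph Theory **84**(4), 364–385 (2017)
6. Jeong, J., Sæther, S.H., Telle, J.A.: Maximum matching width: New characterizations and a fast algorithm for dominating set. arXiv:1507.02384 (2015)
7. Piatkowski, N.: Hyper-parameter-free generative modelling with deep Boltzmann trees. In: ECML PKDD (2019)
8. Poon, H., Domingos, P.: Sum-product networks: A new deep architecture. In: Uncertainty in Artificial Intelligence (UAI) (2011)
9. Seigal, A., Montúfar, G.: Mixtures and products in two graphical models. Journal of Algebraic Statistics **9**(1) (2018)
10. Seymour, P.D., Thomas, R.: Graph searching and a min-max theorem for tree-width. Journal of Combinatorial Theory, Series B **58**(1), 22–33 (1993)
11. Vatshelle, M.: New Width Parameters of Graphs. Ph.D. thesis, University of Bergen (2012)
12. Wang, Y., Zhang, N.L., Chen, T.: Latent tree models and approximate inference in Bayesian networks. Journal of Artificial Intelligence Research **32**, 879–900 (2008)
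13. A tractable circuit map for join queries. Preprint, arXiv:2612.46474
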